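# Aggregating Bipolar Opinions into General ABA: A Two-Thirds Threshold for Succinctly Preserving Preferred Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ agents submit Bipolar or flat Assumption-based Argumentation (ABA) frameworks over the same assumptions. We ask for one ABA framework, possibly with auxiliary sentences and assumptions, in which every set that is preferred for at least $q$ agents remains preferred. It always exists if and only if $q>n/2$. We prove that it can always have polynomial size if and only if $q>2n/3$. Above this threshold we give an anonymous and neutral polynomial-time rule, which also preserves admissible and complete extensions. The rule lets several assumptions jointly support another one, and for $q<n$ polynomial size cannot be guaranteed otherwise. If the agents may use joint supports too, polynomial size requires $q=n$. All lower bounds are unconditional.

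## 1 Introduction

When the parties to a debate describe their opinions as argumentation frameworks [11], one would like to merge these into a single framework that retains the positions on which they agree. Chen and Endriss [7] formalised this as *preservation*. They showed that, for several semantics, rules that decide each attack independently and satisfy further basic axioms must be dictatorial. Lauren, Belardinelli and Toni [17], and then Dickie et al. [9], studied quota and oligarchic rules for *Bipolar ABA* [6], where agents may interpret support differently. Chen [5] considered the aggregation of supports alone.

These works ask for the preservation of what *all* agents accept. Three directions left open in [17] are disagreement among the agents, richer aggregation rules, and general ABA. We take them up together: how many agents must share an extension for *some* rule to guarantee its survival in a collective framework of manageable size?

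It is known that a merged family of extensions need not be realisable by one abstract argumentation framework [8], and that collective attacks increase expressiveness [1, 12]. Realisability says little about size, however, since agents may share exponentially many extensions. Related work on concise representations [10, 18] relies on computational hardness.

Table 1 gives our answer for preferred extensions. A framework has *unary support* if assumptions are derived only from single assumptions, as in Bipolar and flat ABA. Agents share their assumptions, and the outcome may add new ones. "Exponential" means that preservation is possible, but that there are arbitrarily large inputs, of size $s$, which force outcomes of size $2^{\Omega(s^{1/20})}$.

**Table 1: Size needed to preserve all sets preferred for at least $q$ of $n$ agents.**

| Opinions | Outcome | $q\le n/2$ | $n/2<q\le 2n/3$ | $2n/3<q<n$ | $q=n$ |
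|---|---|---|---|---|---|
| unary support | any ABA | impossible | exponential | **polynomial** | polynomial |
| unary support | unary support | impossible | exponential | exponential | polynomial |
| any ABA | any ABA | impossible | exponential | exponential | polynomial |

The positive result comes from a rule under which agents vote on conflict and defence, rather than on individual attacks and supports. The lower bounds assume no social choice axiom, no complexity hypothesis and no limit on running time. They rest on a monotone circuit lower bound for telling two families of preferred extensions apart.

**Structure of the Paper.** Section 2 recalls ABA. Section 3 defines preservation for arbitrary systems of coalitions. Section 4 proves the classification, and Section 5 concludes. The circuit lower bound is proved in the Appendix.

## 2 Bipolar and General ABA

**Definition 1** ([2]). An *ABA framework* $\langle\mathcal L,\mathcal R,\mathcal A,\overline{\,\cdot\,}\rangle$ consists of a finite set $\mathcal L$ of sentences, a set $\mathcal R$ of rules $\phi\leftarrow\phi_1,\dots,\phi_k$ with $k\ge0$, a non-empty set $\mathcal A\subseteq\mathcal L$ of assumptions, and a contrary $\overline\alpha\in\mathcal L$ for each $\alpha\in\mathcal A$. Its *size* is $|\mathcal L|$ plus the total length of its rules.

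For $X\subseteq\mathcal A$, write $X\vdash\phi$ if $\phi$ lies in the least superset of $X$ closed under $\mathcal R$. Let $Cl(X)=\{\alpha\in\mathcal A:X\vdash\alpha\}$, and call $X$ *closed* if $Cl(X)=X$. The set $X$ *attacks* $\alpha$, and every set containing $\alpha$, if $X\vdash\overline\alpha$. It is *conflict-free* if it does not attack itself. It *defends* $\alpha$ if it attacks every closed set that attacks $\alpha$. As in [17], a set $\Delta\subseteq\mathcal A$ is:

- *admissible* if it is closed, conflict-free and defends its members;
- *preferred* if it is maximal among admissible sets;
- *complete* if it is admissible and contains every assumption it defends;
- *well-founded* if it is the intersection of the complete sets;
- *set-stable* if it is closed, conflict-free and attacks $Cl(\{\beta\})$ for all $\beta\notin\Delta$.

A framework has *unary support* if every rule whose head is an assumption has a single assumption as its body. In that case $\emptyset$ is closed, and so is every union of closed sets. Two special cases are *flat* frameworks, where no head is an assumption, and *Bipolar* frameworks [6], where every body is one assumption and every head is an assumption or a contrary. A flat Bipolar framework is *attack-only*.

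If the union of two admissible sets is closed and conflict-free, it is admissible. Hence, in every framework:

$$\text{the union of two distinct preferred sets is not both closed and conflict-free.}\tag{1}$$

A *monotone circuit* has binary gates $\wedge,\vee$, constants, and inputs "$\alpha\in X$". Exchanging $\wedge$ with $\vee$ and $0$ with $1$ gives the *dual* circuit, which accepts $X$ exactly when the original rejects the complement of $X$. The following correspondence is standard.

**Lemma 1.**
(a) For a framework of size $s$, a monotone circuit with $O(s^2)$ gates computes all the predicates $X\vdash\phi$.
(b) Every monotone circuit can be expressed by linearly many rules, with a fresh sentence for each gate, derivable from $X$ exactly when the gate accepts $Cl(X)$.

*Proof.* For (a), unroll $|\mathcal L|$ rounds of forward chaining. For (b), translate $g=g_1\wedge g_2$ into $g\leftarrow g_1,g_2$, translate $g=g_1\vee g_2$ into $g\leftarrow g_1$ and $g\leftarrow g_2$, and translate the constant $1$ into a rule with empty body. ∎

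## 3 Social Choice for ABA

Fix agents $N=\{1,\dots,n\}$. A *profile* is a tuple $(\mathcal F_1,\dots,\mathcal F_n)$ of frameworks with a common set $\mathcal A$ of assumptions. Their languages and contraries may differ.

**Definition 2.** An *aggregation rule* maps each profile in a given class to an ABA framework, the *outcome*, whose assumptions include $\mathcal A$. It is *succinct* if the size of the outcome is bounded by a polynomial in the size of the profile.

**Definition 3.** Let $\mathcal W$ be a non-empty, upward-closed family of non-empty subsets of $N$, called *coalitions*. A rule *$\mathcal W$-preserves* a semantics if every $\Delta\subseteq\mathcal A$ that is an extension for all members of some coalition is an extension of the outcome.

Taking $\mathcal W=\{N\}$ gives the notion of preservation in [17].

**Definition 4** ([19]). The *Nakamura number* $\nu$ of $\mathcal W$ is the least number of coalitions with empty intersection. It is $\infty$ if some agent belongs to every coalition, that is, has veto power.

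For the *quota* $q$, the coalitions are the sets of at least $q$ agents, and $\nu=\lceil n/(n-q)\rceil$ when $q<n$. Thus $\nu\ge3$ means $q>n/2$, while $\nu\ge4$ means $q>2n/3$, and $\nu=\infty$ means $q=n$.

If $\nu$ is finite, take $\nu$ coalitions with empty intersection and assign each agent to one that omits it. This partitions $N$ into $\nu$ *groups* such that the agents outside any one group form a coalition.

## 4 Preservation Results

**Theorem 1.** Consider rules that $\mathcal W$-preserve preferred extensions.

1. On arbitrary profiles, or on profiles with unary support, such a rule exists iff $\nu\ge3$.
2. On profiles with unary support, a succinct one exists iff $\nu\ge4$.
3. On profiles with unary support, a succinct one whose outcomes have unary support exists iff $\nu=\infty$.
4. On arbitrary profiles, a succinct one exists iff $\nu=\infty$.

Items 1–3 also hold for Bipolar, flat or attack-only profiles.

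If $\nu=\infty$, we can return the framework of an agent with veto power. All other cases follow from Theorems 2, 4 and 5.

### 4.1 Preferred and Set-stable Extensions under Majority

We first disregard size. The construction is the known realisation of antichains by collective attacks [12].

**Theorem 2.** If $\nu\ge3$, some rule with flat outcomes $\mathcal W$-preserves preferred extensions on all profiles. If $\nu=2$, no rule does so, even on attack-only profiles.

*Proof.* Let $\nu\ge3$, and let $\mathcal P$ be the family of sets that are preferred for some coalition. Any two of them are preferred for a common agent, so $\mathcal P$ is an antichain. Take fresh contraries and the rules $\overline\alpha\leftarrow\Delta$ for $\Delta\in\mathcal P$ and $\alpha\notin\Delta$. Each $\Delta\in\mathcal P$ attacks exactly $\mathcal A\setminus\Delta$, and is therefore preferred.

Let $\nu=2$ and $\mathcal A=\{\alpha,\beta\}$. Give one group no rules and the other the rule $\overline\beta\leftarrow\alpha$. Then both $\{\alpha,\beta\}$ and $\{\alpha\}$ would have to be preferred in the outcome. ∎

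For set-stable extensions, succinctness has no further cost.

**Theorem 3.** If $\nu\ge3$, a polynomial-time rule with flat outcomes $\mathcal W$-preserves set-stable extensions on all profiles.

*Proof.* By Lemma 1, we can build a flat framework on $\mathcal A$ in which $X$ attacks $\beta$ iff
$$\{i: X\text{ attacks }Cl_i(\{\beta\})\text{ in }\mathcal F_i\}\in\mathcal W.$$
Let $\Delta$ be set-stable for a coalition $W$. For $i\in W$, it attacks $Cl_i(\{\beta\})$ iff $\beta\notin\Delta$. Every coalition meets $W$, so in the outcome $\Delta$ attacks exactly $\mathcal A\setminus\Delta$. ∎

### 4.2 Admissible, Preferred, Complete, and Well-founded Extensions

In this subsection every $\mathcal F_i$ has unary support, and $m=|\mathcal A|$. Define
$$\Gamma_i(X)=\{\alpha: X\text{ defends every member of }Cl_i(\{\alpha\})\text{ in }\mathcal F_i\}.$$
This operator is monotone and its values are closed. Let $K_i(X)$ be the largest closed $Z\subseteq X$ with $Z\subseteq\Gamma_i(Z)$. It exists because these sets are closed under union. Put
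$$E_i(X)=\Gamma_i^{\,m}(K_i(X)).$$
The iterates increase, so $E_i(X)$ is a fixed point of $\Gamma_i$. These two steps adapt the down-admissible and up-complete operations of Caminada and Pigozzi [3].

**Lemma 2.** In $\mathcal F_i$:

(a) $E_i(X)$ contains every admissible subset of $X$.
(b) If $X$ is conflict-free, then $E_i(X)$ is admissible.
(c) If $X$ is complete, then $E_i(X)=X$.
(d) If $\mathcal F_i$ is flat, then $E_i(\emptyset)$ is complete and well-founded.
(e) A monotone circuit for $E_i$ can be built in polynomial time.

*Proof.* Items (a) and (c) follow from the definitions.

For (b), note that $K_i(X)$ is admissible. It suffices to show that $Z'=\Gamma_i(Z)$ is admissible whenever $Z$ is. The set $Z'$ is closed and contains $Z$, so it defends its members. If it attacked one of them, $Z$ would attack some $\beta\in Z'$. Since $Z$ is closed and defends $\beta$, it would then attack itself.

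For (d), flatness makes $\Gamma_i(X)$ the set of assumptions defended by $X$. So $E_i(\emptyset)$ is complete by (b). It lies in every complete set by (c) and monotonicity.

For (e), let $O(X)=\{\beta:X\text{ attacks }Cl_i(\{\beta\})\}$. Its complement is the largest closed set not attacked by $X$. Hence $X$ defends $\alpha$ iff $\mathcal A\setminus O(X)$ does not attack $\alpha$. This is computed by feeding $O(X)$ to the dual of the circuit for deriving $\overline\alpha$. We obtain a monotone circuit for $\Gamma_i$. Finally, $K_i(X)$ results from $X$ by $m$ applications of
$$Z\mapsto\{\alpha\in\Gamma_i(Z):Cl_i(\{\alpha\})\subseteq Z\}.\qquad ∎$$

Call $X\subseteq\mathcal A$ *tolerated* if it is conflict-free for some coalition, and let
$$D(X)=\{\alpha:\{i:\alpha\in E_i(X)\}\in\mathcal W\}.$$

**Definition 5.** The *defence rule* returns the framework $\mathcal G$ with assumptions $\mathcal A\cup\{\bot\}\cup\{g_\alpha:\alpha\in\mathcal A\}$, distinct fresh contraries, and the rules
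$$\overline\bot\leftarrow{},\qquad \overline{g_\alpha}\leftarrow g_\alpha,\qquad\overline\alpha\leftarrow g_\alpha\qquad(\alpha\in\mathcal A).$$
Further rules, obtained from Lemma 1(b), derive $\bot$ from $X$ when $X\cap\mathcal A$ is not tolerated, and derive $\overline{g_\alpha}$ from $X$ when $\alpha\in D(X\cap\mathcal A)$.

Both conditions have monotone circuits of polynomial size. For the first, apply the dual of a circuit for $\mathcal W$ to the predicates "$X$ attacks itself in $\mathcal F_i$". For the second, use Lemma 2(e).

For quotas, the construction is also polynomial in $n$. It is then anonymous and neutral, in the sense that the attacks and derivations among the assumptions of $\mathcal G$ are unchanged by permuting the agents and commute with renaming $\mathcal A$.

**Lemma 3.** A set $\Delta$ is admissible in $\mathcal G$ iff $\Delta\subseteq\mathcal A$, $\Delta$ is tolerated and $\Delta\subseteq D(\Delta)$. It is complete iff moreover $\Delta=D(\Delta)$.

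*Proof.* The conflict-free sets of $\mathcal G$ are the subsets of $\mathcal A$, and such a set is closed iff it is tolerated. Since $\emptyset$ is tolerated, $\emptyset$ and each $\{g_\alpha\}$ are closed. The sets attacking $\alpha$ are those containing $g_\alpha$. So $\Delta\subseteq\mathcal A$ defends $\alpha$ iff $\alpha\in D(\Delta)$.

No set defends $\bot$, which is attacked by $\emptyset$. An admissible set defending $g_\alpha$ would have to attack $\{g_\alpha\}$, and hence itself. ∎

**Theorem 4.** Let $\nu\ge4$. On profiles with unary support, the defence rule runs in polynomial time and $\mathcal W$-preserves admissible, preferred and complete extensions. On flat profiles it also $\mathcal W$-preserves the well-founded extension. If all members of a coalition submit the same framework, the outcome has exactly the preferred extensions of that framework.

*Proof.* Let $\Delta$ be admissible for a coalition $W$. It is tolerated, and $\Delta\subseteq D(\Delta)$ by Lemma 2(a). So it is admissible in $\mathcal G$.

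Let $\Delta$ be preferred for $W$. Suppose that $X\supsetneq\Delta$ is admissible in $\mathcal G$, and pick $\alpha\in X\setminus\Delta$. We have three coalitions: $W$, the agents for whom $X$ is conflict-free, and the agents $i$ with $\alpha\in E_i(X)$. As $\nu\ge4$, some agent $i$ is in all three. By Lemma 2(a,b), $E_i(X)$ is admissible in $\mathcal F_i$ and contains $\Delta\cup\{\alpha\}$. This contradicts $i\in W$.

Let $\Delta$ be complete for $W$. If $\alpha\in D(\Delta)$, then $\alpha\in E_i(\Delta)=\Delta$ for some $i\in W$. So $\Delta$ is complete in $\mathcal G$.

Let the profile be flat and $\Delta$ well-founded for $W$. By Lemma 2(d) and the previous case, $\Delta$ is complete in $\mathcal G$. Every complete $X$ of $\mathcal G$ satisfies $\Delta\subseteq D(\emptyset)\subseteq D(X)=X$.

Finally, let all members of $W$ submit $\mathcal F_i$, and let $X$ be preferred in $\mathcal G$. Every coalition meets $W$, so $X$ is conflict-free in $\mathcal F_i$ and $X\subseteq E_i(X)$. Hence $X$ lies in a preferred extension of $\mathcal F_i$. That extension is preferred in $\mathcal G$, so it equals $X$. ∎

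The rule also limits what is accepted. Under a quota $q$, every assumption in an admissible set of $\mathcal G$ belongs to an admissible set for at least $2q-n$ agents, by Lemmas 2(b) and 3.

### 4.3 Lower Bounds for Preferred Extensions

We construct a framework with two families of preferred extensions that small monotone circuits cannot separate. We then show that a small outcome would separate them.

We use two gadgets, with distinct contraries that are not assumptions.

- Two assumptions $\alpha,\beta$ *clash* if the framework has the rules $\overline\alpha\leftarrow\beta$ and $\overline\beta\leftarrow\alpha$.
- To make $\alpha$ *require* a set $Q$, add three fresh *guards* $t_0,t_1,t_2$. Each $t_j$ attacks $t_{j+1}$ (indices modulo 3) and $\alpha$, and is attacked by every member of $Q$.

Guards occur in no other gadget. An agent who does not hold a given requirement keeps its guards with only their three cyclic attacks. Thus all agents have the same assumptions. As stipulated in [17], no agent has a self-attacking assumption.

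**Lemma 4.** Consider a framework built from these gadgets and, possibly, one rule $\delta\leftarrow z_1,z_2$ on three distinct non-guard assumptions. A set is admissible iff it is closed, contains no guard and no clashing pair, and meets $Q$ whenever it contains an assumption requiring $Q$.

*Proof.* Singletons are closed. Hence a closed set defends $\alpha$ iff it attacks the body of every rule with head $\overline\alpha$. An admissible set containing $t_1$ would have to attack $t_0$, through $t_2$ or a member of $Q$. Each of these conflicts with $t_1$. By symmetry, admissible sets contain no guards. Every assumption counters its own clashes. A closed guard-free set attacks the guards of a requirement iff it meets $Q$. ∎

**The base framework.** For a large integer $\ell$, let $L=2\ell+1$ and $M=96L^5$. The elements of $[M]=\{1,\dots,M\}$ are *sites*. A *table* $Y$ assigns a vector $Y_{cd}\in\mathbb F_2^{2M}$ to each ordered pair of distinct sites.

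For $S\subseteq[M]$, the *pattern* $Y|S$ consists of $S$ and the entries $Y_{cd}$ with $c\in S$ or $d\in S$. Its *size* is $|S|$. We write $\tau\le\tau'$ if $\tau$ is a restriction of $\tau'$, and identify $Y$ with $Y|[M]$. A pattern on $S$ is:

- *valid* if, for each $d\in S$, the $M-1$ vectors $Y_{cd}$ with $c\ne d$ are linearly independent;
- *blocking* if it is valid, $|S|=L$, and $\sum_{c\in S}Y_{cd}=0$ for every $d\notin S$.

A blocking pattern is not a proper restriction of any valid pattern.

For each site $c$, take a Boolean circuit of size $O(M^3)$ that tests the validity of a pattern on $\{c\}$ by Gaussian elimination. Encode it as a CNF $\Phi_c$ of size $O(M^3)$, with its own variable for each bit of that pattern and for each gate. The satisfying assignments of $\Phi_c$ correspond bijectively to the valid patterns on $\{c\}$.

Let $B_c$ consist of an assumption $p_c$ and one assumption for each literal over these variables. Let $B=\bigcup_cB_c$. The attack-only framework $\mathcal H$ has the assumptions $B$, a *switch* $k_c$ for each site, and these gadgets:

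- Opposite literals clash. So do literals of two sites that give different values to the same bit of the table.
- Every literal in $B_c$ requires $\{p_c\}$.
- $p_c$ requires each clause of $\Phi_c$, and requires $\{x,\neg x\}$ for each variable $x$ of site $c$.
- $k_c$ clashes with $p_c$, and requires $\{p_d\}$ for each $d\ne c$.

The size of $\mathcal H$ is $O(M^4)=O(\ell^{20})$.

For a valid pattern $\tau$ on $S$, let $[\tau]\subseteq B$ contain, for each $c\in S$, the assumption $p_c$ and the literals of the corresponding satisfying assignment. For a valid table $Y$, let
$$V_c(Y)=([Y]\setminus B_c)\cup\{k_c\}.$$

**Lemma 5.** The sets $[\tau]$ for blocking $\tau$, and $V_c(Y)$ for valid $Y$, are preferred in $\mathcal H$.

*Proof.* By Lemma 4 these sets are admissible, and every admissible set meets $B$ in $[\tau']$ for some valid $\tau'$. For a superset of $[\tau]$ we get $\tau\le\tau'$, hence $\tau'=\tau$. Such a superset has no switch, because $L<M-1$.

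In a superset of $V_c(Y)$, the switch $k_c$ excludes $p_c$ and thus all of $B_c$. Every other missing non-guard clashes with a member of $V_c(Y)$. ∎

**Lemma 6.** For large $\ell$, a monotone circuit on subsets of $B$ that accepts $[\tau]$ for all blocking $\tau$, and rejects $[Y]$ for all valid tables $Y$, has at least $4^\ell$ gates.

The proof is in the Appendix.

**Theorem 5.** In each case below, for all large $\ell$, there is a profile of frameworks of size $O(\ell^{20})$ for which every outcome that $\mathcal W$-preserves preferred extensions has size $2^{\Omega(\ell)}$.

(a) $\nu=3$, the profile is attack-only, and the outcome is any ABA framework.
(b) $3\le\nu<\infty$, the profile is attack-only, and the outcome has unary support.
(c) $3\le\nu<\infty$, each agent's framework is attack-only except for one rule $\delta\leftarrow z_1,z_2$, and the outcome is any ABA framework.

*Proof.* Split the agents into $\nu$ groups as in Section 3. Split the sites into classes $C_1,\dots,C_\nu$, each with more than $L$ sites. Throughout, $\tau$ is a blocking pattern on $S$, $Y$ is a valid table, and $\mathcal G$ is a preserving outcome of size $s$.

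Each agent extends $\mathcal H$ with new assumptions and with constraints on accepting them. By Lemma 4, the part of an admissible set lying in $\mathcal H$ is admissible in $\mathcal H$. By Lemma 5, maximality of the sets listed below therefore needs to be checked only against the new assumptions.

In each case we build a circuit as in Lemma 6 with $O(Ms^2)$ gates. This gives $s=\Omega(2^\ell/\sqrt M)$.

**(a)** Add $Z=\{z_1,z_2\}$. In group 1, $z_2$ requires the set of all switches. In group 2, $z_1$ requires that set. In group 3, $z_1$ and $z_2$ clash. Then:

- $[\tau]\cup\{z_1\}$ is preferred for groups 1 and 3;
- $[\tau]\cup\{z_2\}$ is preferred for groups 2 and 3;
- $V_c(Y)\cup Z$ is preferred for groups 1 and 2.

All these sets are preferred in $\mathcal G$. Put $Z_c=Z$ for every site $c$; case (c) will reuse the argument with other sets $Z_c$.

On input $X\subseteq B$, let $X_c=(X\setminus B_c)\cup Z$. The circuit accepts if, for some $c$, one of the following holds in $\mathcal G$:

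1. $X_c$ attacks itself;
2. $Cl(X_c)$ contains two opposite literals;
3. $Cl(X_c)$ contains an assumption outside $(B\setminus B_c)\cup\{k_c\}\cup Z_c$.

By Lemma 1(a), this takes $O(Ms^2)$ monotone gates.

If $X=[Y]$, then $X_c$ lies in the closed and conflict-free set $V_c(Y)\cup Z_c$. So none of the conditions holds.

If $X=[\tau]$, then $X_c=[\tau]\cup Z$ for every $c\notin S$. By (1), either this set attacks itself, which is condition 1, or its closure contains a further assumption $\alpha$. There are four possibilities.

- If $\alpha\in B_d$ with $d\in S$, then $\alpha$ is opposite to a literal in $[\tau]$, and condition 2 holds.
- If $\alpha\in B_d$ with $d\notin S$, condition 3 holds for $c=d$.
- If $\alpha=k_d$, condition 3 holds for any $c\notin S\cup\{d\}$.
- If $\alpha$ is a guard or an assumption introduced by $\mathcal G$, condition 3 holds for any $c\notin S$.

**(b)** Add $z,b_1,\dots,b_\nu$. In group $j$, let $z$ clash with $b_j$, and let each $b_i$ with $i\ne j$ require $\{b_j\}\cup\{k_c:c\in C_i\}$. The sets
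$$P=[\tau]\cup\{z\},\qquad P'=[\tau]\cup\{b_1,\dots,b_\nu\}$$
are preferred for all agents. For $c\in C_i$, the set $V_c(Y)\cup\{z,b_i\}$ is preferred for all groups other than $i$. So all these sets are preferred in $\mathcal G$.

We claim that $P$ attacks some $b_i$ in $\mathcal G$. Unary support makes $P\cup P'$ closed, so by (1) it attacks itself. If it attacks $P$, then $P$ attacks $P\cup P'$. As $P$ is conflict-free, it attacks some $b_i$. Otherwise $P\cup P'$ attacks $P'$, and in the same way $P'$ attacks $z$. Then $P$ must attack the closed set $P'$, and so again some $b_i$.

Let the circuit accept $X$ if $(X\setminus B_c)\cup\{z\}$ attacks $b_i$ for some $i$ and some $c\in C_i$. It accepts $[\tau]$ by the claim, taking $c\in C_i\setminus S$. It rejects $[Y]$ because $V_c(Y)\cup\{z,b_i\}$ is conflict-free.

**(c)** Add $Z=\{z_1,z_2\}$ and $\delta_1,\dots,\delta_\nu$. For every agent, $\delta_i$ requires $\{k_c:c\notin C_i\}$. Group $j$ also has the rule $\delta_j\leftarrow z_1,z_2$.

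Both $[\tau]\cup\{z_1\}$ and $[\tau]\cup\{z_2\}$ are preferred for all agents. For $c\in C_i$, put $Z_c=Z\cup\{\delta_j:j\ne i\}$. Then $V_c(Y)\cup Z_c$ is preferred for all groups other than $i$.

The circuit and argument of (a) now apply with these sets $Z_c$. The only new possibility is $\alpha=\delta_i$, and then condition 3 holds for any $c\in C_i\setminus S$. ∎

## 5 Conclusion

For Bipolar and flat opinions, a simple majority suffices to keep shared preferred extensions in some ABA framework. Keeping them in polynomial size takes a quota above two thirds. Unless some agent has veto power, it also takes joint support in the outcome, even when no agent uses support at all. This gives a reason to use non-flat ABA for collective opinions.

Our results do not cover the ideal semantics, the well-founded semantics of non-flat opinions, or the preservation of assumption acceptability. As in [17], preservation allows the outcome to have further extensions. We have not optimised the exponent $1/20$.

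## Appendix

We prove Lemma 6 by Razborov's approximation method [20], with a probabilistic closure as in [16, 21]. Test distributions with limited independence appear in [15], and linear-algebraic ones in [4]. In our setting a site has exponentially many possible patterns, and patterns on disjoint sets of sites are dependent. We therefore prove the sunflower-type estimate that we need.

We use two facts about functions of finitely many independent random variables, each with finite range.

- *Orthogonal decomposition* [13]. Every real function $X$ is an orthogonal sum of components $X^J$, indexed by the sets $J$ of variables and linear in $X$. Here $X^\emptyset=\mathbb EX$, and $X^J=0$ if $X$ does not depend on some variable in $J$.
- *Finner's inequality* [14]. Suppose that events $A_1,\dots,A_R$ are determined by sets of variables, and that each variable lies in at most two of these sets. Then $\Pr[\bigcap_iA_i]\le\prod_i\Pr[A_i]^{1/2}$.

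Put $R=L^2$, $\rho=24L^2$ and $r=\rho R$, so that $M=4Lr$. Let $Y$ be a uniformly random table, and let $\mu(\tau)=\Pr[\tau\le Y]$. An upward-closed set $f$ of patterns is *saturated* if it contains every pattern $\kappa$ of size at most $2\ell$ with
$$\Pr[Y\notin f\mid\kappa\le Y]\le2^{-R}.\tag{2}$$

**Lemma 7.** If $f$ is saturated and $1\le j\le2\ell$, then the set $\mathcal T$ of minimal patterns of $f$ of size $j$ satisfies $\sum_{\tau\in\mathcal T}\mu(\tau)\le r^j$.

*Proof.* For $|\kappa|\le j$, let
$$w(\kappa)=\sum_{\tau\in\mathcal T,\ \tau\ge\kappa}\mu(\tau)/\mu(\kappa).$$
Suppose that the claim fails, so that the empty pattern has $w>r^j$. Choose $\kappa$ of largest size with $w(\kappa)>r^{j-|\kappa|}$. Let $K$ be its set of sites and $h=j-|K|$. Patterns of size $j$ have $w\le1$, so $h\ge1$. Thus $\kappa$ is a proper restriction of a minimal pattern, and $\kappa\notin f$. We prove (2), contradicting saturation.

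Condition on $\kappa\le Y$. From now on, sites range outside $K$. Give them independent uniform colours from $[R]$. The remaining independent variables are the colours $\xi_{\{c\}}$ and the pairs $\xi_{\{c,d\}}=(Y_{cd},Y_{dc})$.

For a set $T$ of $h$ sites, let $I_T$ indicate that $Y|(K\cup T)\in\mathcal T$ and that all of $T$ has colour 1. It depends only on the $\xi_e$ with $e\cap T\ne\emptyset$. Put $X_P=\sum_{T\supseteq P}I_T$. Let $\mathbb E_P$ and $\mathrm{Var}_P$ be conditional on all $\xi_e$ with $e\cap P\neq\emptyset$. By the choice of $\kappa$,
$$\mathbb EX_\emptyset=R^{-h}w(\kappa)>\rho^h,\qquad \mathbb E_PX_P\le R^{-(h-|P|)}\,w\big(Y|(K\cup P)\big)\le\rho^{h-|P|}\tag{3}$$
for $1\le|P|\le h$.

*Step 1: a variance inequality.* Write $Pc$ for $P\cup\{c\}$. We claim that, for $|P|<h$,
$$\mathrm{Var}_P\,X_P\le3h\sum_{c\notin P}\mathbb E_PX_{Pc}^2.\tag{4}$$
Fix the variables meeting $P$, and decompose with respect to the others. For a non-empty set $J$ of variables, pick $\xi_e\in J$. Only the $I_T$ with $T\cap e\ne\emptyset$ contribute to $X_P^J$. Hence $X_P^J=X_{Pc}^J$ if $e=\{c\}$, and
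$$X_P^J=X_{Pc}^J+X_{Pd}^J-X_{Pcd}^J\quad\text{if }e=\{c,d\}.$$
In both cases,
$$\|X_P^J\|^2\le3\sum_c\|X_{Pc}^J\|^2+3\sum_{\{c,d\}}\|X_{Pcd}^J\|^2,$$
where $c,d$ are distinct sites outside $P$. Sum over $J\neq\emptyset$. Then (4) follows from the pointwise bound
$$\sum_dX_{Pcd}^2\le X_{Pc}\sum_dX_{Pcd}\le(h-1)X_{Pc}^2.$$

*Step 2: one colour.* We show by downward induction that, for $1\le|P|\le h$,
$$\mathbb E_PX_P^2\le2\rho^{h-|P|}\,\mathbb E_PX_P.\tag{5}$$
For $|P|=h$, this holds because $X_P\in\{0,1\}$. Let $0\le|P|<h$, and assume (5) for all $Pc$. Using (4), $\sum_cX_{Pc}\le hX_P$ and $h\le L$, we get
$$\mathrm{Var}_P\,X_P\le6h^2\rho^{h-|P|-1}\,\mathbb E_PX_P\le\tfrac14\rho^{h-|P|}\,\mathbb E_PX_P.$$
For $P\ne\emptyset$, this and (3) give (5). For $P=\emptyset$, they give $\mathrm{Var}\,X_\emptyset\le\frac14(\mathbb EX_\emptyset)^2$. By Chebyshev's inequality, $\Pr[X_\emptyset=0]\le\frac14$.

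*Step 3: all colours.* Let $A_i$ be the event that no $T$ coloured entirely $i$ has $Y|(K\cup T)\in\mathcal T$. By Step 2, symmetry and averaging, we can fix a colouring with $\sum_i\Pr[A_i]\le R/4$. Each pair $\{c,d\}$ meets at most two colour classes. Finner's inequality and the inequality of arithmetic and geometric means give
$$\Pr\Big[\bigcap_iA_i\Big]\le(1/4)^{R/2}=2^{-R}.$$
If $Y\notin f$, then every $A_i$ occurs. This proves (2). ∎

*Proof of Lemma 6.* Let the circuit have $t$ gates. Associate with each input $\alpha\in B_c$ the upward closure of the valid patterns $\tau$ on $\{c\}$ with $\alpha\in[\tau]$. Read $\wedge,\vee$ as $\cap,\cup$, and the constants as the empty and full sets of patterns. The circuit then defines an upward-closed set $f$, which contains a valid $\tau$ iff the circuit accepts $[\tau]$. So $f$ contains every blocking pattern and no valid table.

*Test distributions.* Define a random pattern $U$ as follows. Choose a uniform set $S$ of $L$ sites. Then choose its entries uniformly, subject to $\sum_{c\in S}U_{cd}=0$ for all $d\notin S$.

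A family of $M-1$ uniform vectors in $\mathbb F_2^{2M}$ is dependent with probability at most $2^{-M}$. The entries $U_{cd}$ with $d\in S$ are unconstrained. So each of $Y$ and $U$ is invalid with probability at most $M2^{-M}$, and
$$\Pr[U\in f]\ge\tfrac23,\qquad\Pr[Y\notin f]\ge\tfrac23.$$
The restriction of $U$ to a proper subset of $S$ is uniform. Therefore, for $|\tau|\le2\ell$,
$$\Pr[\tau\le U]\le(L/M)^{|\tau|}\mu(\tau)=(4r)^{-|\tau|}\mu(\tau).$$
By Lemma 7, for any saturated set and $1\le j\le2\ell$,
$$\Pr[U\text{ extends one of its minimal patterns of size }j]\le4^{-j}.\tag{6}$$
This bound also holds for the sets associated with inputs and constants.

*Approximation.* We approximate each gate by an upward-closed set whose minimal patterns have size at most $\ell$. Inputs and constants approximate themselves. At a gate we take three steps.

1. Form the union or intersection of the two incoming approximators. Its minimal patterns have size at most $2\ell$.
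2. While some missing $\kappa$ of size at most $2\ell$ satisfies (2) for the current set, add $\kappa$ and all patterns above it. The result is saturated, and its minimal patterns still have size at most $2\ell$.
3. Keep the upward closure of the minimal patterns of size at most $\ell$.

In step 2, each $\kappa$ is added at most once, and its addition newly includes $Y$ with probability at most $2^{-R}\mu(\kappa)$. The values of $\mu$ on any fixed set of sites sum to 1, and there are at most $M^L$ sets of at most $2\ell$ sites. So step 2 newly includes $Y$ with probability at most $2^{-R}M^L$.

By (6), step 3 removes $U$ with probability at most $\sum_{j>\ell}4^{-j}=4^{-\ell}/3$.

Let $\tilde f$ be the approximator of the output. By monotonicity, $Y\in\tilde f\setminus f$ requires an error of the first kind at some gate, and $U\in f\setminus\tilde f$ requires one of the second kind. Thus
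$$\Pr[Y\in\tilde f\setminus f]\le t\,2^{-R}M^L,\qquad\Pr[U\in f\setminus\tilde f]\le t\,4^{-\ell}/3.$$

If $\tilde f$ contains the empty pattern, it contains every table. Then $t\ge\frac23\,2^{L^2}M^{-L}\ge4^\ell$ for large $\ell$.

Otherwise (6) gives $\Pr[U\in\tilde f]\le\sum_{j\ge1}4^{-j}=\frac13$. Hence $\Pr[U\in f\setminus\tilde f]\ge\frac13$, and again $t\ge4^\ell$. ∎
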